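# The exact cost of noisy binary search, with an application to sorting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karp and Kleinberg asked how many flips it takes to find where an increasing sequence of unknown coins crosses a target probability. They settled the worst case up to a constant factor. We determine the cost of each sequence separately, including the leading constant. The two coins at distance $2^j$ on either side of the crossing form a binary channel, and the cost of the search is the sum over $j$ of the reciprocal capacities of these channels. The cost of confidence is given by two divergences. A single algorithm, told nothing about the biases, attains both terms. An algorithm designed for the given sequence cannot do better on all of its bounded distortions. As an application we sort $n$ players of unknown strengths with a number of games governed by the entropy of their gaps. This matches the lower bound of Ren, Liu and Shroff, apart from an additive term that is needed even for two players.

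## 1 Introduction

**1.1 The Problem and the Main Results.** An instance $P$ consists of a known target $\tau\in(0,1)$ and coins with unknown heads probabilities $p_1\le\dots\le p_n$, none equal to $\tau$. Put $p_i=0$ for $i\le0$ and $p_i=1$ for $i>n$. The task is to find, by adaptive flips, the index $i^*$ with $p_{i^*}<\tau<p_{i^*+1}$. An algorithm is *$\delta$-correct* if it succeeds with probability at least $1-\delta$ on every instance. Throughout, $\delta\le1/4$, and constants may depend on $\tau$.

Let $\varepsilon=\min_i|p_i-\tau|$. For constant $\delta$, Karp and Kleinberg [10] gave an algorithm of expected cost $O(\varepsilon^{-2}(\log n+\log\log(1/\varepsilon)))$. They showed that this is the best bound in terms of $n$ and $\varepsilon$. However, it treats every coin as though it were as uninformative as the worst one. We ask what a given sequence really costs.

Write $l_d=p_{i^*+1-d}$ and $u_d=p_{i^*+d}$ for the $d$-th coins below and above the crossing. Let $KL(p;q)$ be the divergence between Bernoulli distributions. Let $C(a,b)$ be the capacity, in nats, of the channel whose two inputs are coins with heads probabilities $a$ and $b$. Define

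$$H=\sum_{j=0}^{\lfloor\log_2n\rfloor}\frac{\ln2}{C(l_{2^j},u_{2^j})},\qquad V=\frac1{KL(l_1;\tau)}+\frac1{KL(u_1;\tau)}.$$

For every $\eta>0$ we give one $\delta$-correct algorithm whose expected number of flips, on every instance, is at most

$$(1+\eta)\Big(H+V\ln\frac1\delta+V\ln\ln\frac e\varepsilon\Big)+O_\eta(\varepsilon^{-2})\tag{1.1}$$

(Theorem 5.1).

For the converse, call an instance $P'$ with the same $n$ and $\tau$ a *$K$-neighbor* of $P$ if $l'_1=l_1$, $u'_1=u_1$, and its $n$ coins satisfy

$$l_{Kd}\le l'_d\le l_d,\qquad u_d\le u'_d\le u_{Kd}.$$

Thus the crossing may move, and distances from it may shrink by a factor of at most $K$. A neighbor has the same $\varepsilon$ and $V$, and its $H$ is no larger. We prove that there is $K=K(\eta)$ such that, for every $P$ with $0<i^*<n$, every $\delta$-correct algorithm has expected cost at least

$$(1-\delta-\eta)H+V\ln\frac1\delta-O_\eta(\varepsilon^{-2})\tag{1.2}$$

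on some $K$-neighbor of $P$ (Theorem 7.1). The iterated logarithm in (1.1) is the price of not knowing $\varepsilon$. No algorithm avoids it on all instances, even when $n=1$ [4, 10].

Three examples with $\tau=1/2$ show the range of the formula.

- If all coins are $\frac12\pm\varepsilon$, then $H=\Theta(\varepsilon^{-2}\log n)$ for a central crossing. This is the hard case of [10].
- If the bias at distance $d$ is at least $\min(\varepsilon d^c,1/4)$ for a constant $c>0$, then $H=O(\varepsilon^{-2}+\log n)$.
- If the coins on the left are $\frac12-\varepsilon$ and those on the right are $\frac34$, then $H=O(\log n)$. One informative side suffices. A bound based on the smaller bias at each distance cannot tell this example from the first.

Some distortion has to be allowed in the converse. Suppose the coins are $\tau-\varepsilon$ up to the crossing, then $\tau+\varepsilon$ for $m$ positions, and then $1$. An algorithm built for $m$ locates the crossing in every translate with $O(\log n)$ flips, by finding the first $1$. No algorithm can do this for all $m$, since these instances include the hard family of [10].

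**1.2 Two Naive Algorithms.** Bisection with a sequential test at each midpoint must determine the sign of every coin it visits. On the third example it pays at least order $\varepsilon^{-2}\log n$ for a typical crossing.

Alternatively, one could estimate the coins at the ends of the current interval and run Bayesian search for that channel. This converges quickly to a jump in the sequence, but the jump may be from $\tau+\varepsilon$ to $3/4$ rather than from $\tau-\varepsilon$ to $3/4$. Telling the two apart takes order $\varepsilon^{-2}$ flips. The channel can change about $\log(1/\varepsilon)$ times, so even one such check per change is too expensive for (1.1).

**1.3 One-Sided Progress and Random Precision.** Our algorithm keeps an interval that contains the crossing, but it does not require the interval to become short. Progress is measured by the distance from the crossing to the *nearer* endpoint. Each round runs Bayesian search from a prior concentrated at both endpoints. The round produces either a much nearer endpoint on the informative side, or a coin that contradicts the assumed channel.

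We cannot tell cheaply which of these has happened. We therefore measure the coins produced to a *uniformly random* precision. Such a measurement is cheap on average, yet it exposes a contradicting coin with probability at least proportional to its distance from $\tau$. A potential function then shows that only $O(\sqrt T/\varepsilon)$ of $T$ flips are spent on wrong channels, in expectation.

**1.4 Applications and Earlier Work.** One motivation in [10] is the placement of a new player in a tennis ladder. Our result lets us build the whole ladder optimally. Suppose the players satisfy strong stochastic transitivity, and the player of rank $i+1$ beats the player of rank $i$ with probability $\frac12+\Delta_i$. Put $h_i=\Delta_i^{-2}$, $S=\sum_ih_i$ and $h=\max_ih_i$. Without knowing these numbers, we sort with error probability at most $\delta$ using

$$O\Big(\sum_ih_i\ln\frac S{\delta h_i}+h\ln\ln h\Big)\tag{1.3}$$

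games in expectation (Theorem 6.1).

The previous bound, due to Ren, Liu and Shroff [12], is $O(\sum_ih_i(\ln(n/\delta)+\ln\ln h_i))$. For $\delta<1/12$ they also proved that the sum in (1.3) is a lower bound up to a constant, even in the Bradley–Terry model. Their two bounds agree when $\delta$ is polynomially small in $n$ or the gaps are not too unequal. We need no such condition, and we pay the iterated logarithm only once. (Their lower bound also has a term $\sum_i h_i\ln\ln h_i$, but it is asserted only outside a sparse set of gap vectors.) The bound (1.3) is the analogue for sorting of the gap-entropy bound that Chen and Li [3] conjectured for best-arm identification.

Search with a fixed, known error probability goes back to Horstein [9] and to Burnashev and Zigangirov [2]; see also [5]. Gu and Xu [8] give sharp bounds in that model. The closest work on monotone coins is by Gretta and Price [7], who find the sharp worst-case coefficient of $\log n$ when a tolerance is given. Each of these results involves one known channel. For a fixed monotone instance, the limit $\delta\to0$, in which the search cost disappears, is studied in [6]. The root-finding procedures of [15, 16] adapt to the shape of the function but lose logarithmic factors.

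Several of our tools are borrowed. Section 3 adapts the multiplicative weights argument of [10], in the form given by Gretta and Price [7, Lemma 1.6], together with their use of quantiles. The prior in Section 4 is in the spirit of unbounded search [1]. The separate confirmation phase follows Yamamoto and Itoh [14], and Section 7 uses Wolfowitz's strong converse argument [13].

## 2 Estimates for binary channels

We use the standard formula

$$C(a,b)=\min_\sigma\max\{KL(a;\sigma),KL(b;\sigma)\}.$$

For $a<b$ the minimizer lies in $(a,b)$ and makes the two divergences equal. We call it the *center* of $[a,b]$. By convexity, the center satisfies $KL(p;\sigma)\le C(a,b)$ for all $p\in[a,b]$, so capacity increases with the interval. Recall that

$$2(p-q)^2\le KL(p;q)\le\frac{(p-q)^2}{q(1-q)}.$$

Hence $C(a,b)\ge(b-a)^2/2$ always, and $C(a,b)=O((b-a)^2)$ when $a\le\tau\le b$. Also $V=\Theta(\varepsilon^{-2})$. Write $\varphi(x)=\ln(x/(1-x))$.

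**LEMMA 2.1.** *Let $a\le\tau\le b$, $G=b-a>0$ and $0<\alpha\le1/4$. Put $a'=a+\alpha G$ and $b'=b-\alpha G$. Then:*

1. *$\varphi(b')-\varphi(a')=O(G\ln(1/\alpha))$.*
2. *$C(a',b')\ge(1-O(\alpha\ln(1/\alpha)))\,C(a,b)$.*
3. *If $q$ lies between $\tau$ and $p$, and $|q-p|\le\alpha|p-\tau|$, then $KL(q;\tau)\ge(1-O(\alpha\ln(1/\alpha)))\,KL(p;\tau)$.*
4. *Let $\sigma$ be the center of $[a,b]$ and let $p\in[a,b]$. For one flip of a $p$-coin, the log-likelihood ratio of $p$ against $\sigma$ has variance $O(C(a,b))$.*

*Proof.* Call $G$ small if $G\le\min(\tau,1-\tau)/2$. For $a<x<b$ we have

$$|\varphi(x)-\varphi(\tau)|=O\Big(G\ln\frac G{\min(x-a,b-x)}\Big).\tag{2.1}$$

For small $G$ this holds because $\varphi'$ is bounded on $[a,b]$. Otherwise $G=\Omega(1)$, and it follows from $|\varphi(x)|\le-\ln\min(x-a,b-x)$. Part 1 is immediate.

The derivative of $KL(x;\sigma)$ in $x$ is $\varphi(x)-\varphi(\sigma)$. Let $\sigma'$ be the center of $[a',b']$. Integrating (2.1) over $[a,a']$ and $[b',b]$ shows that $KL(a;\sigma')$ and $KL(b;\sigma')$ exceed $C(a',b')$ by $O(G^2\alpha\ln(1/\alpha))$. This gives part 2. The same integration, for the interval with endpoints $\tau$ and $p$, gives part 3.

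The variance in part 4 is $p(1-p)(\varphi(p)-\varphi(\sigma))^2$, which is $O(G^2)$ for small $G$. In general $KL(\tau;\sigma)\le C(a,b)\le\ln2$, so $\sigma$ is bounded away from $0$ and $1$. The variance is therefore $O(1)$, which suffices when $G$ is not small. □

We often use the following form of the union bound. Suppose experiments are chosen adaptively, one with $N$ flips fails with conditional probability at most $cN$, and at most $T$ flips are made in all. Then the probability of any failure is at most $cT$.

## 3 A multiplicative weights subroutine

Place a coin at every real $x$ by setting $p(x)=p_{\lfloor x+1/2\rfloor}$, and let $\theta=i^*+\frac12$. Then $p(x)\ge\tau+\varepsilon$ for $x\ge\theta$, and $p(x)\le\tau-\varepsilon$ for $x<\theta$. Flips of the known coins outside $\{1,\dots,n\}$ are simulated, and we count them anyway. A *bracket* is a pair $A<B$ in $[0,n+1]$. It is *valid* if $A<\theta\le B$.

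Fix $\alpha\le1/4$. The subroutine receives a bracket, a positive density $\pi$ on $[A,B]$, numbers $a<\tau<b$, and a length $s$. Define $G,a',b'$ as in Lemma 2.1 and put $C'=C(a',b')$. Write the center of $[a',b']$ as $\sigma=wb'+(1-w)a'$.

Starting from $\pi$, repeat the following step $s$ times. Flip the coin at the point $x$ that has current mass $w$ to its left. On heads, multiply the density by $b'/\sigma$ to the left of $x$ and by $a'/\sigma$ to the right. On tails, use $(1-b')/(1-\sigma)$ and $(1-a')/(1-\sigma)$. The total mass remains $1$.

Finally, sort the $s$ query points, with multiplicity, and return every $\lceil\xi s\rceil$-th one, where $\xi$ is the constant in the next lemma. This *list* has at most $1/\xi$ points.

Call $x\in[A,B]$ *weak* if $x\ge\theta$ and $p(x)<b'$, or if $x<\theta$ and $p(x)>a'$.

**LEMMA 3.1.** *There is $\xi=\xi(\alpha)\in(0,1)$ with the following property. Suppose the bracket is valid, $a\le p(A)$ and $p(B)\le b$. Let $I\subseteq[A,B]$ have the form $[\theta,y]$ or $[y,\theta)$, with $\pi(I)\ge e^{-(1-2\alpha)sC'}$. Then, with probability at least $1-e^{-\xi sG^2}$, the list contains a weak point or a point of $I$.*

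*Proof.* Let $\pi_t$ be the density after $t$ steps, and put

$$Z_t=\frac1{\pi(I)}\int_I\pi(x)\ln\frac{\pi_t(x)}{\pi(x)}\,dx.$$

By Jensen's inequality, $Z_s\le\ln(1/\pi(I))\le(1-2\alpha)sC'$.

Each increment of $Z$ is a convex combination of the logarithms of the left and right multipliers, with weights fixed before the flip. Both logarithms are bounded in absolute value by $\Lambda=\varphi(b')-\varphi(a')$. Their expectations are affine in $p(x)$, with slopes at most $\Lambda$ in absolute value. The left one is increasing and equals $C'$ at $b'$. The right one is decreasing and equals $C'$ at $a'$.

Call a point useful if it is weak or lies in $I$. A query that is not useful either lies to the right of $I$ and has $p(x)\ge b'$, or lies to the left of $I$ and has $p(x)\le a'$. Its expected increment is at least $C'$. A useful query has $p(x)\in[a,b]$, so its expected increment is at least $C'-G\Lambda$.

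Let $u$ be the number of useful queries. By Azuma's inequality, except with probability $\exp(-\alpha^2sC'^2/(8\Lambda^2))$,

$$Z_s\ge(1-\alpha)sC'-uG\Lambda.$$

In that case $u\ge\alpha sC'/(G\Lambda)$. Since $C'\ge G^2/8$ and $\Lambda=O_\alpha(G)$, a suitable $\xi$ gives both the stated probability and $u\ge\xi s$. The useful points form an interval, because $p$ is monotone. Hence the list contains one of them. □

## 4 Narrowing a bracket at capacity

For a valid bracket let $D=\min(\theta-A,B-\theta)$. If $D<1/2$, then $i^*\in\{\lfloor A\rfloor,\lfloor B\rfloor\}$, and we call the bracket *finished*. For $D\ge1/2$ define

$$\Psi(D)=\int_{1/2}^D\frac{dx}{x\,c(x)},\qquad c(x)=C(p(\theta-x),p(\theta+x)).$$

We have $c(x)\ge2\varepsilon^2$, and $c(x)\ge C(l_{2^j},u_{2^j})$ for $x\ge2^j$. Since $D\le(n+1)/2$,

$$\Psi(D)\le H':=H+\varepsilon^{-2}.\tag{4.1}$$

The procedure $\mathrm{Narrow}(T)$ takes a bracket and returns a bracket. It uses a small constant $\alpha$ and a large constant $\kappa$. Put $\gamma_0=\kappa/\sqrt T$, and start with $a=0$ and $b=1$. While the lengths of the completed rounds sum to less than $T$, perform the following round.

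1. Put $G=b-a$. If $\alpha G/4<\gamma_0$, abort. The *length* of the round is $s=\lceil\sqrt T/G\rceil$.
2. Define $\pi$ as follows. Choose $j\ge0$ with probability $1/((j+1)(j+2))$ and an endpoint with probability $1/2$. Then choose a uniform point of $[A,B]$ within distance $2^j$ of that endpoint. Run the subroutine of Section 3 with this $\pi$.
3. Draw $U$ uniformly from $[0,1]$ and put $\gamma=\max(\alpha GU/4,\gamma_0)$.
4. *Measure* each point $y$ of the list: flip it $N(\gamma)=\lceil\gamma^{-2}\ln(T\gamma^2)\rceil$ times and let $f$ be the frequency of heads.
   - If $f-\gamma>\tau$, set $B\leftarrow\min(B,y)$ and $b\leftarrow\min(b,f+\gamma)$.
   - If $f+\gamma<\tau$, set $A\leftarrow\max(A,y)$ and $a\leftarrow\max(a,f-\gamma)$.

The procedure also aborts if $A\ge B$, or if the measurements would use more than $\alpha T$ flips in total. On aborting it returns its input.

**PROPOSITION 4.1.** *For every $\eta\in(0,1/4]$ there are constants $\alpha,\kappa,M$ such that the following holds. For $T\ge1$, $\mathrm{Narrow}(T)$ always makes at most $(1+\eta)T$ flips. If its input is valid and $T\ge\max(M\varepsilon^{-2},\eta^2H)$, then with probability at least $1-\eta^4$ its output is valid, and either the output is finished or $\Psi$ has decreased by at least $(1-\eta)T$.*

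*Proof.* By Lemma 2.1(2), we can choose $\alpha\le\eta/2$ so that always

$$(1-3\alpha)C'\ge(1-\eta/2)\,C(a,b).\tag{4.2}$$

We will choose $\kappa\ge2$ next, and $M$ last. Step 1 ensures $s\le2\sqrt T/G\le\alpha T$. So the lengths sum to at most $(1+\alpha)T$, and the bound on the number of flips follows. We now bound the probabilities of four bad events.

*(a) An inaccurate measurement.* Call a measurement accurate if $|f-p(y)|\le\gamma$. By Hoeffding's inequality, it is inaccurate with probability at most

$$2(T\gamma^2)^{-2}\le2\kappa^{-2}N(\gamma)/T.$$

Thus all measurements are accurate except with probability $2\kappa^{-2}$. As long as they are, the bracket stays valid and

$$a\le p(A)<\tau<p(B)\le b.\tag{4.3}$$

In particular $G\ge2\varepsilon$. Taking $\sqrt M\ge2\kappa/\alpha$ gives $\gamma_0\le\alpha\varepsilon/2$, so step 1 does not abort.

*(b) Too many flips in measurements.* The precision $\gamma$ has an atom of mass $4\gamma_0/(\alpha G)$ at $\gamma_0$, and density $4/(\alpha G)$ above it. Therefore

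$$\mathbb E\,N(\gamma)\le\frac8{\alpha G}\Big(\frac{\ln\kappa^2}{\gamma_0}+\int_{\gamma_0}^\infty\frac{\ln(T\gamma^2)}{\gamma^2}\,d\gamma\Big)=O\Big(\frac{s\ln\kappa}{\alpha\kappa}\Big).$$

Sum over the list and over the rounds. By Markov's inequality, the limit $\alpha T$ is exceeded with probability $O_\alpha(\kappa^{-1}\ln\kappa)$.

In the rest of the proof we consider only rounds that begin before any inaccurate measurement. They begin with (4.3) in force.

*(c) Too much time on wrong channels.* Call a round *slow* if its list contains a weak point. The bad event is that the slow rounds have total length more than $\eta T/2$. Consider the potential

$$\Phi=\min\Big(\frac1{b-\tau},\frac2\varepsilon\Big)+\min\Big(\frac1{\tau-a},\frac2\varepsilon\Big).$$

It never decreases, and it is at most $4/\varepsilon$.

In a slow round, fix a weak point $y$ of the list before $U$ is drawn. Let $g=|p(y)-\tau|$, so that $\varepsilon\le g\le G$. Call the round a *hit* if $\gamma\le g/4$. Since $\gamma_0\le\varepsilon/4$, a hit has conditional probability at least $g/G$.

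Suppose a hit occurs and $y$ is measured accurately. By symmetry assume $y\ge\theta$. Then $f-\gamma>\tau$. Using $p(y)<b-\alpha G$ and $\gamma\le\alpha G/4$, the new value $\tilde b$ of $b$ satisfies

$$\tilde b-\tau\le g+2\gamma\le\min\{\tfrac32g,\ (1-\tfrac\alpha2)(b-\tau)\}.$$

So $1/(b-\tau)$ increases by at least $(\alpha/2)/(\tilde b-\tau)\ge\alpha/(3g)$. Both its old value and $\alpha/(3g)$ are at most $1/\varepsilon$. Hence $\Phi$ also increases by at least $\alpha/(3g)$.

Allowing for one last round with an inaccuracy or an abort, the sum of $1/g$ over all hits is at most $13/(\alpha\varepsilon)$. Each slow round contributes at least $1/G$ to this sum in conditional expectation. Consequently

$$\mathbb E\sum_{\text{slow}}s\le2\sqrt T\;\mathbb E\sum_{\text{slow}}\frac1G\le\frac{26\sqrt T}{\alpha\varepsilon}\le\frac{26\,T}{\alpha\sqrt M}.$$

The bad event has probability at most $52/(\alpha\eta\sqrt M)$.

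*(d) A failure of the subroutine.* Consider a round that begins with $D\ge1/2$, and put $m=(1-3\alpha)sC'$. Let $I=[\theta,\theta+De^{-m}]$ if $b-\tau\ge G/2$, and let $I=[\theta-De^{-m},\theta)$ otherwise. Take $j\ge0$ with $2D\le2^j<4D$. The component of $\pi$ with this $j$ and the nearer endpoint gives

$$\pi(I)\ge\frac{e^{-m}}{8(j+2)^2}.$$

Put $\mu=G\sqrt T\ge2\sqrt M$. By (4.3), $c(x)\le C(a,b)$ for $x\le D$. Together with (4.1) and the assumption on $T$, this gives

$$\ln(2D)\le C(a,b)H'=O(\mu^2/\eta^2).$$

So $j=O(\mu^2/\eta^2)$, whereas $\alpha sC'\ge\alpha\mu/8$. For large $M$ it follows that $8(j+2)^2\le e^{\alpha sC'}$, and Lemma 3.1 applies. Its conclusion fails with probability at most $e^{-\xi\mu}\le(s/T)\mu e^{-\xi\mu}$. Over all rounds, the probability of such a failure is at most $2\sup_{\mu\ge2\sqrt M}\mu e^{-\xi\mu}$.

Choose $\kappa$ and then $M$ so that the four probabilities sum to at most $\eta^4$. Suppose no bad event occurs and the output is not finished. Since $D$ never increases, $D\ge1/2$ throughout.

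In a round that is not slow, the list contains a point $y\in I$ that is not weak. By the choice of the side on which $I$ lies,

$$|p(y)-\tau|\ge G/2-\alpha G>2\gamma.$$

So step 4 moves an endpoint at least as far as $y$, and $D$ falls to at most $De^{-m}$. By (4.2), $\Psi$ decreases by at least $m/C(a,b)\ge(1-\eta/2)s$. These rounds have total length at least $(1-\eta/2)T$, which proves the proposition. □

Taking $\eta=1/4$ and using (4.1), we obtain the form needed for sorting.

**COROLLARY 4.1.** *If $T$ is at least a sufficiently large constant times $H+\varepsilon^{-2}$, then $\mathrm{Narrow}(T)$, started from $(0,n+1)$, returns a finished bracket with probability at least $3/4$. It makes at most $2T$ flips.*

## 5 The search algorithm

It remains to remove the dependence on $T$ and to decide when to stop. Restarting with doubled budgets would lose a constant factor, so we carry the bracket from one budget to the next.

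Fix $\eta\le1/36$. We use a small constant $\beta\le1/12$ and a large constant $R$. Start with the bracket $(0,n+1)$. For $k=1,2,\dots$, put

$$T_k=(1+\eta)^k,\qquad N_k=\lceil\eta T_k\rceil,\qquad L_k=\ln(Rk^{1+\eta}/\delta),$$

and perform the following *epoch*.

1. Flip each endpoint $N_k$ times. If the frequency at $A$ is at least $\tau$, reset $A$ to $0$. If the frequency at $B$ is at most $\tau$, reset $B$ to $n+1$.
2. Apply $\mathrm{Narrow}(T_k)$.
3. For each candidate $i\in\{\lfloor A\rfloor,\lfloor B\rfloor\}$, take *pilot* frequencies $f_i,f_{i+1}$ from $N_k$ flips of coins $i$ and $i+1$. If $f_i\le\tau-R/\sqrt{N_k}$ and $f_{i+1}\ge\tau+R/\sqrt{N_k}$, run a *confirmation*.

A confirmation treats each of the two coins as follows. Let $f$ be its pilot frequency and put $q=\tau+(1-2\beta)(f-\tau)$. Flip it $\lceil L_k/KL(q;\tau)\rceil$ more times. Coin $i$ passes if its new frequency is at most its $q$, and coin $i+1$ passes if its new frequency is at least its $q$. If both pass, output $i$ and halt.

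**THEOREM 5.1.** *For every $\eta>0$ there is a $\delta$-correct algorithm, given only $n,\tau,\delta$ and $\eta$, whose expected number of flips on every instance is at most (1.1).*

*Proof.* We prove the bound with $1+O(\eta)$ in place of $1+\eta$, which suffices. All other implied constants may depend on $\eta$. Put $L=\ln(1/\delta)+\ln\ln(e/\varepsilon)\ge1$.

*Errors.* A wrong candidate has a coin on the wrong side of $\tau$. By the Chernoff bound, that coin passes with probability at most $e^{-L_k}$. For large $R$, the probability of a wrong output is at most $2\sum_ke^{-L_k}\le\delta$.

*The cost of confirmations.* Choose $\beta$ so that Lemma 2.1(3), with $\alpha=3\beta$, gives $KL(q;\tau)\ge KL(p;\tau)/(1+\eta)$. Since $k=O(\ln T_k)$ and $\ln T_k\le2\ln(e/\varepsilon)(1+T_k\varepsilon^2)$,

$$L_k\le(1+\eta)L+2\ln(1+T_k\varepsilon^2)+\ln R+O(1),\tag{5.1}$$

where the last term does not depend on $R$.

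Call a pilot frequency $f$ of a $p$-coin *misleading* if $|f-\tau|\ge R/\sqrt{N_k}$ and $|f-p|>\beta|p-\tau|$. In that case $|f-p|$ is at least both $\beta R/(2\sqrt{N_k})$ and $\beta\varepsilon$. So a pilot is misleading with probability at most $2\exp(-\beta^2R^2/4-\beta^2\varepsilon^2N_k)$.

Every confirmation has $KL(q;\tau)\ge1/N_k$, and so costs at most $4L_kN_k$. There are at most four pilots per epoch. By (5.1) and the geometric growth of $T_k$, the confirmations that follow a misleading pilot have expected total cost at most

$$32e^{-\beta^2R^2/4}\sum_kL_kN_ke^{-\beta^2\varepsilon^2N_k}=O\Big(e^{-\beta^2R^2/4}\,\frac{L+\ln R}{\varepsilon^2}\Big).$$

The implied constant does not depend on $R$. For large $R$ this cost is at most $\eta VL$.

Any other confirmation concerns the correct candidate, and each of its coins satisfies

$$(1-3\beta)|p-\tau|\le|q-\tau|\le(1-\beta)|p-\tau|.$$

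By Hoeffding's inequality, such a coin fails with probability at most $\exp(-2\beta^2\tau(1-\tau)L_k)$. This is at most $\eta^4$ for large $R$. The expected number of these confirmations is therefore at most $1/(1-2\eta^4)$. Now fix $R$. By (5.1), each of them costs at most

$$(1+\eta)VL_k+2\le(1+\eta)^2VL+\eta T_k+O(\varepsilon^{-2}).$$

Charge the term $\eta T_k$ to the epoch. The remaining expected cost of all confirmations is $(1+O(\eta))VL+O(\varepsilon^{-2})$.

*The cost of the epochs.* With this charge, epoch $k$ costs at most $(1+8\eta)T_k+6$, and $6\le\eta T_k$ for all but $O(1)$ epochs. It remains to bound the expected sum of $T_k$ over the epochs performed.

Choose a constant $M'\ge\max(M,1)$ so that $T_k\ge M'\varepsilon^{-2}$ has two consequences: $R/\sqrt{N_k}\le\varepsilon/2$, and a frequency from $N_k$ flips is within $\beta\varepsilon$ of its mean except with probability $\eta^4$. Let $Y_0$ be the sum of those $T_k$ that are less than $\max(M'\varepsilon^{-2},\eta^2H)$. Then $Y_0\le2\eta H+O(\varepsilon^{-2})$.

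Divide the later epochs into consecutive blocks, each as short as possible subject to $\sum T_k>H'/(1-\eta)$. These epochs have $T_k\ge\eta^2H'/2$, so a block contains at most $4/\eta^2$ of them. An epoch involves at most six frequency estimates, one call to Narrow, and two coins confirming the correct candidate. Whatever happened earlier, all of these behave as stated throughout a block, except with probability $36\eta^2\le\eta$.

In that case the first epoch of the block makes the bracket valid, and no later epoch resets it. By Proposition 4.1 and (4.1), the bracket becomes finished within the block. Then $i^*$ is a candidate, and it passes both its pilot and its confirmation. So the algorithm halts by the end of the block.

Let $Y_r$ be the sum of all $T_k$ through block $r$. Since $T_k\le2+\eta\sum_{i<k}T_i$,

$$Y_r\le(1+\eta)\big(Y_{r-1}+H'/(1-\eta)\big)+2.$$

Let $\bar Y$ be the right side for $r=1$. Then $\bar Y\le(1+O(\eta))H+O(\varepsilon^{-2})$ and $Y_r\le3^{r-1}\bar Y$. Block $r$ is reached with probability at most $\eta^{r-1}$. So the expected sum of the $T_k$ is at most $\bar Y/(1-3\eta)$. In particular, the algorithm halts almost surely. □

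## 6 Sorting a ladder

Number the $n\ge2$ players from weakest to strongest; the algorithm does not know this numbering. Games are independent. For $x<y$, player $y$ beats $x$ with probability $\frac12+\Delta(x,y)$, where $\Delta(x,y)>0$ is the *advantage* of $y$ over $x$. The advantage of $x$ over $y$ is $-\Delta(x,y)$. *Strong stochastic transitivity* means that

$$\Delta(x,z)\ge\max\{\Delta(x,y),\Delta(y,z)\}\qquad(x<y<z).$$

Thus $\Delta_i=\Delta(i,i+1)$. The *scale* of a pair $x<y$ is $\lambda=\log_2(1/\Delta(x,y))$. A pair nested inside another has at least as large a scale.

A *proposal* is an ordering of the players together with a positive integer $\ell_e$ for each consecutive pair $e$ in that ordering. It is *accurate* if the ordering is correct and each $e$ has advantage between $2^{-\ell_e}$ and $2^{2-\ell_e}$.

**LEMMA 6.1.** *There is a procedure that, given $W$, plays at most $W$ games and either gives up or returns a proposal. If $W$ is at least a sufficiently large constant times $E=\sum_ih_i\ln(eS/h_i)$, it returns an accurate proposal with probability at least $9/10$.*

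*Proof.* Insert the players one at a time. Inserting $x$ into a correctly sorted list is a search problem with $\tau=1/2$. Let $\bar h_x$ be the larger of those among $h_{x-1},h_x$ that are defined. Then $\varepsilon^{-2}\le\bar h_x$.

The $d$-th member of the list above $x$ has advantage at least $\max(\Delta_x,\dots,\Delta_{x+d-1})\ge\sqrt{d/S}$ over $x$. If there is no such member and $d<n$, then $u_d=1$, and the same bound holds because $S\ge4(n-1)$. Hence

$$H\le2\sum_{j\ge0}\min(\bar h_x,S/2^j)=O\big(\bar h_x\ln(eS/\bar h_x)\big).$$

To insert $x$, do the following for $T=1,2,4,\dots$. Run $\mathrm{Narrow}(T)$ from the full bracket. For each of the two candidate positions, play $T$ games against each neighbor. Accept a position if both observed advantages have the right sign and magnitude at least $3\gamma$, where $\gamma=\sqrt{\ln(40W/T)/(2T)}$. Give up before the total number of games, including simulated ones, exceeds $W$.

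An observed advantage errs by more than $\gamma$ with probability at most $T/(20W)$. So no such error occurs, except with probability $1/20$. Until one occurs, the list is correct.

Let $T_x$ be a large constant times $\bar h_x\ln(eW/\bar h_x)$. For $T\ge T_x$, Corollary 4.1 applies and $4\gamma\le\bar h_x^{-1/2}$. Each such iteration then ends the insertion, or produces an error, with probability at least $3/4$. The expected number of games up to the first error is thus

$$O\Big(\sum_xT_x\Big)=O\big(E+S\ln(W/S)\big).$$

By Markov's inequality, if $W/E$ is large, the probability of giving up before an error is at most $1/20$.

Each consecutive pair $e$ of the final list was measured when its later member was inserted. Let $\hat\Delta\ge3\gamma$ be the observed advantage, and let $\ell_e$ be the least integer with $2^{-\ell_e}\le2\hat\Delta/3$. In the absence of errors the true advantage lies in $[2\hat\Delta/3,4\hat\Delta/3]$, so the proposal is accurate. □

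We will double $W$ until a proposal passes a check. A union bound over all budgets would charge every pair an iterated logarithm. To avoid this, we show that a wrong ordering can look convincing at only a few scales.

A consecutive pair in an ordering is a *descent* if the stronger player comes first. For a positive integer $j$, give a consecutive pair of scale $\lambda$ the following *penalty*:

- $1+\max(0,j-\lambda)$ if it is a descent;
- $1$ if it is not a descent and $\lambda\ge j+2$;
- $0$ otherwise.

Let $w_j$ be the least total penalty of a wrong ordering. Call $j$ *occupied* if some pair of players has scale in $[j-4,j+2]$.

**LEMMA 6.2.** *The sum of $2^{-w_j}$ over all occupied $j$ is at most an absolute constant $c_0$.*

*Proof.* Fix an integer $d\ge1$, and let $J$ be the set of occupied $j$ with $w_j\le d$. It suffices to show that $|J|=O(d^4)$.

Let $j_1=\min J$, and take an ordering of penalty at most $d$ for $j_1$. Cut it at its penalized pairs. This leaves at most $d+1$ increasing runs, in which consecutive players have scale less than $j_1+2$. If $x<y$ has scale at least $j_1+2$, then so does every pair in $[x,y]$. Each run therefore contains at most one player of $[x,y]$, and $y-x\le d$.

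Let $j_2$ be the least element of $J$ with $j_2\ge j_1+d+2$. If there is none, we are done. Take an ordering of penalty at most $d$ for $j_2$. It has at most $d$ descents, each of scale at least $j_2-d\ge j_1+2$. Say that a descent from $y$ to $x$ covers the players in $[x,y]$. By the previous paragraph, at most $d(d+1)$ players are covered.

An uncovered player has no stronger player before it and no weaker player after it, so it is in its correct position. If $z$ and $z+1$ are both uncovered, they are therefore consecutive, and they are penalized if their scale is at least $j_2+2$. It follows that at most $t=d+2d(d+1)$ pairs $(z,z+1)$ have scale at least $j_2+2$.

For any pair $x<y$ of scale at least $j_2+2$, both $(x,x+1)$ and $(y-1,y)$ are among these. So there are at most $t^2$ such pairs, and at most $7t^2$ occupied integers $j\ge j_2+6$. Hence $|J|\le d+8+7t^2$. □

**THEOREM 6.1.** *There is an algorithm that sorts every strongly stochastically transitive instance with probability at least $1-\delta$, and whose expected number of games is (1.3).*

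*Proof.* Let $c=\min(1/4,1/(8c_0))$. In attempt $k=1,2,\dots$, run Lemma 6.1 with $W=2^k$. If it returns a proposal with $\sum_e4^{\ell_e}\le W$, put $j=\max_e\ell_e$ and $\rho_e=c\delta4^{\ell_e}/W$. Then make the following two checks with fresh games, unless together they would take more than $W$ games. Advantages refer to the later player of a pair.

1. Choose one pair with $\ell_e=j$, and let it play $\lceil8\cdot4^j\ln(8k^2/\delta)\rceil$ games. Require an observed advantage in $[2^{-j-1},2^{3-j}]$.
2. Let every pair $e$ play $\lceil8\cdot4^{\ell_e}\ln(1/\rho_e)\rceil$ games. Require an observed advantage of at least $2^{-\ell_e-1}$.

If both checks succeed, output the ordering. In all other cases go to the next attempt.

*Errors.* The observation in check 1 errs by $2^{-j-2}$ or more with probability at most $\delta/(4k^2)$. These probabilities sum to less than $\delta/2$. Without such an error, check 1 succeeds only if $j$ is occupied.

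For check 2, put $\rho=c\delta4^j/W\le1/2$. By Hoeffding's inequality, a pair with advantage at most $2^{-j-2}$ passes with probability at most $\rho_e\le\rho$. This covers all penalized pairs. Moreover, a descent of scale $\lambda$ passes with probability at most

$$\rho_e^{\,4+16\cdot4^{\ell_e-\lambda}}\le\rho_e4^{\lambda-\ell_e}=\rho4^{\lambda-j},$$

where we used $2^{-16u}\le1/u$ for $u>0$. So a pair of penalty $v>0$ passes with probability at most $2\rho2^{-v}$. By independence, a wrong ordering passes with probability at most $2\rho2^{-w_j}$.

For fixed $j$, the values of $\rho$ over all attempts with $W\ge4^j$ sum to at most $2c\delta$. By Lemma 6.2, the probability that a wrong ordering ever passes with $j$ occupied is at most $4cc_0\delta\le\delta/2$.

*Cost.* Let $F$ be the expression inside (1.3). An accurate proposal has $h_i\le4^{\ell_e}\le16h_i$ for $e=(i,i+1)$. Also $k=\log_2h+\log_2(W/h)$. For $W\ge16S$, its checks therefore require $O(F+S\ln(W/S))$ games. This is at most $W$ once $W/F$ exceeds a constant. The checks reject it with probability at most $\delta/4+\sum_e\rho_e\le1/8$.

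Since $E=O(F)$, every attempt with $W/F$ above a constant halts with probability at least $3/4$. Attempt $k$ costs at most $2^{k+1}$, so the expected total is $O(F)$. □

## 7 Information-theoretic lower bounds

A bound on the total information gathered would not separate the terms of $H$. We instead charge groups of consecutive terms to disjoint sets of coins.

**THEOREM 7.1.** *For every $\eta\in(0,1/2)$ there is $K$ with the following property. For every instance $P$ with $0<i^*<n$ and every $\delta$-correct algorithm, there is a $K$-neighbor of $P$ on which the expected number of flips is at least*

$$\max\{0,\ (1-\delta-\eta)H-K\varepsilon^{-2}\}+V\ln\frac1{2.4\,\delta}.$$

*Proof.* We may assume that the expected cost is finite on all neighbors.

*The two coins at the crossing.* We use the standard change-of-measure inequality [11, Lemma 1]. Suppose two instances have different answers and differ in only one coin, which has probability $p$ in the first and $p'$ in the second. Then, on the first instance, a $\delta$-correct algorithm flips that coin at least $\ln(1/(2.4\delta))/KL(p;p')$ times in expectation.

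Moving either coin at the crossing just past $\tau$ preserves monotonicity and changes the answer. So on any neighbor with an interior crossing, these two coins receive at least $V\ln(1/(2.4\delta))$ flips in expectation.

*A random neighbor.* Let $r$ be a large integer depending on $\eta$. Put $m=2^r$, $K=m^2$ and $\nu=\lfloor\log_mn\rfloor$, and write $C_j=C(l_{2^j},u_{2^j})$. If $\nu\le1$, then $H\le r\varepsilon^{-2}$, and $P$ itself proves the theorem. Assume $\nu\ge2$.

Renumber the coins $0,\dots,n-1$. Choose $z<m^\nu$ with independent base-$m$ digits, each uniform on $\{1,\dots,m-2\}$. Put $X_0=\{z,z+1\}$. For $1\le\ell\le\nu+1$, let $X_\ell$ be the set of coins $x$ with $\lfloor x/m^\ell\rfloor=\lfloor z/m^\ell\rfloor$. These sets are nested, and $X_{\nu+1}$ contains all the coins.

Give coins $z$ and $z+1$ the probabilities $l_1$ and $u_1$. Give a coin of $X_\ell\setminus X_{\ell-1}$ the probability $l_{m^\ell}$ if it is to their left, and $u_{m^\ell}$ if it is to their right. The resulting sequence is monotone. If such a coin is the $d$-th from the crossing, then $m^{\ell-2}\le d\le m^\ell$, because the extreme digits are excluded. So the instance is a $K$-neighbor of $P$.

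*The cost of one digit.* Fix $2\le\ell\le\nu$. Put $C=C_{r\ell}$, and let $\sigma$ be the center of $[l_{m^\ell},u_{m^\ell}]$. Fix an integer $t\ge1$ with

$$(t-1)C\le(1-\eta/2)\ln m.$$

The set $X_\ell$ consists of $m$ blocks of size $m^{\ell-1}$, one of which is $X_{\ell-1}$. We use the algorithm to guess which. Stop it just before its $t$-th flip in $X_\ell$, and guess the block containing the coin it is about to flip. If it halts earlier, guess the block containing its output, if there is one.

Condition on all digits of $z$ except the one that selects this block. There remain $m-2$ equally likely instances. They agree outside $X_\ell$, and inside $X_\ell$ all their probabilities lie in $[l_{m^\ell},u_{m^\ell}]$. Compare them with a reference experiment in which every coin of $X_\ell$ has probability $\sigma$.

Let $Z$ be the log-likelihood ratio of the true instance against the reference at the moment of the guess. It has at most $t-1$ nonzero terms. Each has conditional mean at most $C$ and, by Lemma 2.1(4), conditional variance $O(C)$. Chebyshev's inequality gives

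$$\Pr\big(Z>(1-\eta/4)\ln m\big)=O\Big(\frac1{\eta^2\ln m}\Big).$$

In the reference experiment, the probabilities of the different guesses sum to at most $1$. Therefore

$$\Pr(\text{the guess is right})\le\frac{m^{1-\eta/4}}{m-2}+O\Big(\frac1{\eta^2\ln m}\Big)\le\frac\eta2$$

for large $r$. Now remove the conditioning.

If the algorithm's output is right and the guess is wrong, then a $t$-th flip in $X_\ell$ takes place and falls outside $X_{\ell-1}$. This has probability at least $1-\delta-\eta/2$. Summing over $t$, the expected number of flips in $X_\ell\setminus X_{\ell-1}$ is at least

$$(1-\delta-\eta)\,\frac{r\ln2}{C_{r\ell}}.$$

*Adding the costs.* The sequence $C_j$ is nondecreasing, $C_0\ge2\varepsilon^2$, and $r(\nu+1)>\log_2n$. Hence

$$\sum_{\ell=2}^\nu\frac{r\ln2}{C_{r\ell}}\ge\sum_{j=2r}^{r(\nu+1)-1}\frac{\ln2}{C_j}\ge H-r\varepsilon^{-2}.$$

The sets $X_\ell\setminus X_{\ell-1}$ are disjoint from each other and from $X_0$, so their costs add. The stated bound thus holds on average over $z$, and therefore for some $z$. □

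Together, Theorems 5.1 and 7.1 compare our algorithm with the best algorithm designed for the neighbors of any one instance. Its cost is larger by at most a factor $1+O(\eta+\delta)$ and an additive term $O_\eta(\varepsilon^{-2}\ln\ln(e/\varepsilon))$, which does not depend on $n$ or $\delta$.
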